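\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,bm,booktabs,algorithm,algorithmic,float}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{prop}{Proposition}
\newcommand{\T}[1]{\bm{\mathcal{#1}}}
\newcommand{\cls}{\mathfrak{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{Tight Memory and Communication Bounds for the Truncated HOSVD of Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Algorithms for the truncated higher-order singular value decomposition ($t$-HOSVD) create intermediate data much larger than their output. In this paper, we determine how much of this data explosion is unavoidable. Consider an $N$th-order tensor of size $I\times\cdots\times I$ that is read sequentially, with truncation $R$ in each mode. We prove that computing the $t$-HOSVD subspaces to accuracy $\delta$ requires the product of working memory and number of passes to be at least of order $\min\{RI/\delta^{2},RI^{N-1}\}$. The bound holds for every storage order and every randomized algorithm, even on well conditioned low-rank tensors with small noise. On such tensors, alternating least squares (ALS) with an optional sketch attains it up to logarithmic factors. At high accuracy, we also determine the communication volume for every distribution of the tensor over processors, and the memory cost of the sequentially truncated HOSVD for every order of the modes, up to logarithmic factors and terms of the size of the output. By contrast, the best low multilinear rank approximation of the same tensors can be computed without any explosion.
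\keywords{Low multilinear rank approximation \and Truncated HOSVD \and Alternating least squares \and Data explosion \and Communication lower bounds}
\subclass{15A69 \and 65F55 \and 68Q11 \and 68Q17}
\end{abstract}

\section{Introduction}\label{S1}

Higher-order tensors arising in simulation, signal processing and data mining are often too large for the memory of one processor, and the Tucker decomposition is a standard way to compress them \cite{KB,ABK}. Given $\T{A}\in\mathbb{R}^{I\times\cdots\times I}$ of order $N$, the underlying problem is
\begin{equation}\label{eq:prob}
\min\{\|\T{A}-\T{B}\|_{F}:\ \operatorname{rank}\bm{B}_{(n)}\le R,\ n=1,\dots,N\}.
\end{equation}
A solution is described by $NIR+R^{N}$ numbers. Quasi-optimal solutions are provided by the truncated HOSVD ($t$-HOSVD) \cite{DDV} and the sequentially truncated HOSVD ($st$-HOSVD) \cite{VVM}, and they can be refined by alternating iterations \cite{KdL,LWY}.

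At large scale these methods suffer from \emph{intermediate data explosion}: the arrays that they store or exchange are far larger than the output. Many remedies have been proposed \cite{KS,Oh,KU}. Xiao, Yang and Li \cite{XYL} replace the SVD of each matricization by a linearly convergent alternating least squares (ALS) iteration, which needs no explicit matricization and is easy to parallelize. Its right factor, however, still has $RI^{N-1}$ entries. Their work raises three questions. Can the explosion be removed altogether? Could another method communicate less than ALS? And how should the modes be ordered in $st$-HOSVD?

Existing lower bounds do not answer these questions. The communication bounds for tensor kernels in \cite{BKR,ABGKR} apply to algorithms that perform a prescribed set of scalar multiplications. The multi-pass and interactive lower bounds for matrix approximation in \cite{CW,BWZ} apply to all algorithms, but have the size of a factor matrix per machine. Sketching methods \cite{Sun,MLB} obtain good Tucker approximations in little memory, but do not converge linearly to the HOSVD subspaces. Closest to our work are the lower bounds for estimating an inner product \cite{CR}, a correlation \cite{HLPS}, and a covariance matrix whose coordinates are split between two agents in a fixed way \cite{RYA}. In a tensor, the designer chooses the layout and may split each fiber differently, or not at all. Moreover, only a subspace is returned.

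In this paper, we answer the three questions by lower bounds that place no restriction on the arithmetic, together with ALS algorithms that attain them. The key observation is that no layout keeps the fibers of all $N$ modes together, while an accurate HOSVD subspace reveals correlations between the separated parts of the fibers. As a result, the right factor of ALS has the smallest possible size, up to logarithmic factors, for any method that reaches accuracy $I^{-(N-2)/2}$ in logarithmically many passes. We also show that the explosion belongs to the HOSVD rather than to problem \eqref{eq:prob}. On the tensors for which we prove the lower bound, \eqref{eq:prob} can be solved in memory comparable to the output.

The rest of the paper is arranged as follows. Sec.~\ref{S2} gives the notation and the models of computation. The lower bounds are presented in Sec.~\ref{S3}, and the matching algorithms in Sec.~\ref{S4}. Sec.~\ref{S5} concludes the paper. The theorems are proved in the appendices.

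\section{Notations and Computational Models}\label{S2}

The main symbols are listed below.
\begin{table}[H]
\centering
\begin{tabular}{c|c}
\hline
Symbols & Meaning\\
\hline
$\bm{a}$, $\bm{A}$, $\T{A}$ & vector, matrix, tensor\\
$\circ$, $\times_{n}$ & outer product, mode-$n$ product\\
$[I]$, $M$ & $\{1,\dots,I\}$, and $I^{N-1}$\\
$\bm{A}_{(n)}$ & the $I\times M$ matrix whose columns are the mode-$n$ fibers\\
$\bm{A}[K,J]$ & submatrix with rows $K$ and columns $J$\\
$\|\cdot\|$, $\|\cdot\|_{F}$, $\|\cdot\|_{*}$ & spectral, Frobenius and nuclear norms\\
$\bm{P}^{\perp}$ & $\bm{I}-\bm{P}$, for an orthogonal projector $\bm{P}$\\
\hline
\end{tabular}
\end{table}

Throughout, $N\ge3$ is fixed, $I$ is sufficiently large in terms of $N$, and $1\le R\le I/4$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $N$.

The \emph{dominant projector} of a symmetric matrix is the orthogonal projector onto its $R$ leading eigenvectors. The $t$-HOSVD takes for $\bm{P}_{n}$ the dominant projector of $\bm{A}_{(n)}\bm{A}_{(n)}^{T}$. The $st$-HOSVD processes the modes in an order $\pi=(\pi_{1},\dots,\pi_{N})$, and takes for $\bm{P}_{n}$ the dominant projector of
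\begin{equation}\label{eq:gram}
\bm{G}=\bm{A}_{(n)}\bm{\Pi}\bm{A}_{(n)}^{T}.
\end{equation}
Here $\bm{\Pi}$ is a Kronecker product over the modes $k\ne n$, with factor $\bm{P}_{k}$ if $k$ has already been processed and factor $\bm{I}$ otherwise. An algorithm has \emph{accuracy} $\delta$ if, for each admissible input, it returns with probability at least $2/3$ rank-$R$ orthogonal projectors with $\|\hat{\bm{P}}_{n}-\bm{P}_{n}\|\le\delta$ for all $n$. The core tensor is then obtained in one more pass with $R^{N}$ accumulators.

Fix a sufficiently small constant $\gamma=\gamma(N)\le1/(50N)$. Let $\cls$ be the class of tensors $\T{A}=\T{S}+\T{E}$ such that, for every $n$,
\[
\operatorname{rank}\bm{S}_{(n)}=R,\qquad 1\le\sigma_{R}(\bm{S}_{(n)})\le\sigma_{1}(\bm{S}_{(n)})\le2,\qquad\|\bm{E}_{(n)}\|\le\gamma .
\]
Write $\bm{Q}_{n}$ for the projector onto the range of $\bm{S}_{(n)}$. These inputs are numerically benign.

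\begin{prop}\label{prop1}
For $\T{A}\in\cls$, every matrix \eqref{eq:gram} arising in $t$-HOSVD or $st$-HOSVD satisfies $\lambda_{1}\le5$, $\lambda_{R}\ge3/4$ and $\lambda_{R+1}\le\gamma^{2}$. Moreover, $\|\bm{P}_{n}-\bm{Q}_{n}\|\le2\gamma$.
\end{prop}
\noindent{\bf\emph{Proof.}}
Replacing each $\bm{P}_{k}$ in $\bm{\Pi}$ by $\bm{Q}_{k}$ gives a projector $\bm{\Pi}_{0}$ with $\bm{S}_{(n)}\bm{\Pi}_{0}=\bm{S}_{(n)}$. By induction over the processed modes, $\|\bm{\Pi}-\bm{\Pi}_{0}\|\le2N\gamma$. Hence $\sigma_{R}(\bm{A}_{(n)}\bm{\Pi})\ge1-4N\gamma-\gamma\ge0.9$. Also $\|\bm{A}_{(n)}\|\le2+\gamma$ and $\|\bm{Q}_{n}^{\perp}\bm{A}_{(n)}\bm{\Pi}\|\le\gamma$. The last bound gives $\lambda_{R+1}\le\gamma^{2}$ and $\|\bm{P}_{n}-\bm{Q}_{n}\|=\|\bm{Q}_{n}^{\perp}\bm{P}_{n}\|\le\gamma/0.9$. \qed

\medskip
In the \emph{sequential model}, the entries lie on a read-only tape in a known order, called the \emph{layout}. In the \emph{lexicographic} layout, the first index varies fastest and the last slowest. An algorithm has a state of $s$ bits and free access to a random string. At each step it updates its state, and then halts or moves the head one cell in either direction. These actions are arbitrary measurable functions of the state, the head position, the current entry and the random string. No cell is visited more than $p$ times. The output is a function of the final state and the random string, and the \emph{cost} is $sp$. This covers all algorithms that make $p$ forward passes over a file, at the price of a factor of two for rewinding.

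In the \emph{parallel model}, the positions $[I]^{N}$ are partitioned into sets $\Gamma_{1},\dots,\Gamma_{P}$, one for each processor. The processors share a random string and have unlimited local resources. They exchange messages with arbitrary contents on a schedule fixed in advance, and a designated processor returns the output. The \emph{traffic} of a processor is the number of bits that it sends or receives.

Both models give two-party protocols. A \emph{cut} is a set $\Gamma\subset[I]^{N}$, where Alice holds the entries in $\Gamma$ and Bob holds the rest. In the parallel model, Alice is one processor and Bob simulates all the others. In the sequential model, $\Gamma$ is a prefix of the layout. The state is sent whenever the head crosses the end of the prefix, and once more on halting. This takes at most $(2p+1)s\le3sp$ bits, and the output is determined by the transcript. We always regard the random string as part of the transcript.

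Let $a_{f}$ be the number of positions of a fiber $f$ that lie in $\Gamma$. We measure how much a cut splits the fibers by
\[
\alpha_{n}(\Gamma)=\frac{1}{M}\sum_{f\text{ of mode }n}\frac{2a_{f}(I-a_{f})}{I^{2}},\qquad
w(\Gamma)=\sum_{\text{all fibers }f}\min\{R,\,a_{f},\,I-a_{f}\}.
\]
Thus $\alpha_{n}$ is the probability that two independent random positions of a random mode-$n$ fiber have different owners.

\begin{prop}\label{prop2}
If $u=|\Gamma|/I^{N}\le1/2$, then
\[
\sum_{n=1}^{N}\alpha_{n}(\Gamma)\ge2u(1-u),\qquad w(\Gamma)=\Omega\big(\min\{|\Gamma|,\,R|\Gamma|^{1-1/N}\}\big).
\]
\end{prop}
\noindent{\bf\emph{Proof.}}
The first claim is the Efron--Stein inequality for the indicator of $\Gamma$. Since $\min\{R,a,I-a\}\ge Ra(I-a)/I^{2}$, it gives $w\ge RMu(1-u)$. This proves the second claim if $b=|\Gamma|^{1/N}$ exceeds $I/(4N)$.

Let $b\le I/(4N)$. By induction on $N$, a nonempty set that meets every fiber in either zero or more than $b$ points has more than $b^{N}$ points. We can therefore empty $\Gamma$ by repeatedly deleting the remaining $r_{f}\in[1,b]$ points of some fiber $f$. At most $2N|\Gamma|/I$ fibers have $a_{f}>I/2$, and they account for at most $|\Gamma|/2$ deleted points. Each other fiber that is used contributes at least $\min\{R,r_{f}\}\ge r_{f}\min\{1,R/b\}$ to $w$. Hence $w\ge\frac12|\Gamma|\min\{1,R/b\}$. \qed

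\section{Lower Bounds for $t$-HOSVD and $st$-HOSVD}\label{S3}

We need the following strong data processing inequality of Hadar, Liu, Polyanskiy and Shayevitz.

\begin{lem}[\cite{HLPS}]\label{lem1}
Let Alice and Bob hold standard Gaussian vectors $\bm{x},\bm{y}\in\mathbb{R}^{k}$, jointly Gaussian with $\Ex\,\bm{x}\bm{y}^{T}=\rho\bm{I}$. Fix an interactive protocol with shared randomness that exchanges at most $c$ bits, and let $\nu_{\rho}$ be the law of its transcript. Then the relative entropy satisfies $\mathrm{KL}(\nu_{\rho}\,\|\,\nu_{0})\le\rho^{2}c$.
\end{lem}

The main result is the theorem below.

\begin{thm}\label{thm1}
There is $\delta_{0}=\delta_{0}(N)>0$ such that, for every layout and every $0<\delta\le\delta_{0}$, any sequential algorithm that computes the $t$-HOSVD on $\cls$ with accuracy $\delta$ has
\begin{equation}\label{eq:main}
sp=\Omega\left(\min\left\{\frac{RI}{\delta^{2}},\ RI^{N-1}\right\}\right).
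\end{equation}
For all but a fraction $2N/I$ of the layouts, the same bound holds for $st$-HOSVD in every order of the modes.
\end{thm}

The proof is given in Appendix~\ref{A}. It hides about $RI$ bits in correlations of strength $\delta$ across a cut. An accurate subspace reveals a constant fraction of this information, whereas each transmitted bit carries only $O(\delta^{2})$ of it.

\begin{rmk}
The full explosion sets in at $\delta\approx I^{-(N-2)/2}$, which is $I^{-1/2}$ for third-order tensors. Gram matrix methods do not escape it. A Gram matrix has only $I^{2}$ entries, but accumulating all $N$ of them is subject to \eqref{eq:main}.
\end{rmk}

\begin{rmk}
Some restriction on access is necessary. With free random access, $\bm{A}_{(n)}\bm{A}_{(n)}^{T}\bm{L}$ can be formed one fiber at a time in $O(IR)$ words. Our results concern tensors that are read sequentially or are distributed.
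\end{rmk}

One may ask only for a small residual instead of an accurate subspace. The error analysis of \cite{XYL} is based on the stopping condition
\begin{equation}\label{eq:eta}
\|\hat{\bm{P}}_{n}^{\perp}\bm{A}_{(n)}\|_{F}\le\|\bm{P}_{n}^{\perp}\bm{A}_{(n)}\|_{F}+\eta\|\T{A}\|_{F},\qquad n=1,\dots,N,
\end{equation}
where $\bm{P}_{n}$ are the $t$-HOSVD projectors. This condition also forces the explosion, as shown in Appendix~\ref{A}.

\begin{thm}\label{thm2}
There is $\eta_{0}=\eta_{0}(N)>0$ with the following property. For every layout and every $0<\eta\le\eta_{0}$, any sequential algorithm that meets \eqref{eq:eta} with probability at least $2/3$ on every tensor has $sp=\Omega(\min\{R^{2}/\eta^{2},RI^{N-1}\})$.
\end{thm}

In the lexicographic layout, $st$-HOSVD can do better than \eqref{eq:main}, and its cost depends on the order of the modes. Define
\begin{equation}\label{eq:Epi}
E_{\pi}=\max_{1\le j<N}R^{j}\,I^{\max\{\pi_{1},\dots,\pi_{j}\}-j}.
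\end{equation}
The exponent of $I$ counts the modes that have been skipped after $j$ steps.

\begin{thm}\label{thm3}
Let $\delta\le I^{-6N}$. In the lexicographic layout, any sequential algorithm that computes the $st$-HOSVD with order $\pi$ on $\cls$ with accuracy $\delta$ has $sp=\Omega(E_{\pi}\log(1/\delta))$.
\end{thm}

\begin{rmk}
For $N=3$, the orders $(1,2,3)$ and $(2,1,3)$ have $E_{\pi}\le IR$. The orders $(1,3,2)$ and $(2,3,1)$ have $E_{\pi}=IR^{2}$, and the two orders that start with mode 3 have $E_{\pi}=I^{2}R$. All six have the same operation count, so rules based on dimensions or truncations \cite{VVM,XYL} cannot tell them apart.
\end{rmk}

For parallel computing, we obtain a bound for each processor in each distribution.

\begin{thm}\label{thm4}
Let $\delta\le I^{-6N}$. For every cut $\Gamma$, a two-party protocol in which one party returns the $t$-HOSVD on $\cls$ with accuracy $\delta$ must exchange $\Omega(w(\Gamma)\log(1/\delta))$ bits. Consequently:
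\begin{enumerate}
\item[(a)] In the parallel model, processor $i$ has traffic $\Omega(w(\Gamma_{i})\log(1/\delta))$. If $P\ge2$ and all $\Gamma_{i}$ have the same size, this is at least
\[
\Omega\left(\min\left\{\frac{I^{N}}{P},\ \frac{RI^{N-1}}{P^{1-1/N}}\right\}\log\frac1\delta\right).
\]
\item[(b)] In the sequential model, $sp=\Omega(RI^{N-1}\log(1/\delta))$ for every layout.
\end{enumerate}
\end{thm}

Theorems~\ref{thm3} and \ref{thm4} are proved in Appendix~\ref{B}. Accuracy $I^{-6N}$ amounts to $O(\log I)$ correct digits, so they apply to every method with a uniform linear rate of convergence after $O(\log I)$ iterations.

\section{Alternating Least Squares Algorithms and Cost Analysis}\label{S4}

Algorithm~\ref{alg} is the ALS iteration of \cite{XYL}, with an orthonormalized left factor and an optional sketch. Orthonormalization does not change the subspaces, which are those of subspace iteration \cite{STT}. For $t$-HOSVD we take $\bm{\Pi}=\bm{I}$. For $st$-HOSVD, $\bm{\Pi}$ is built from the factors already computed.

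\begin{algorithm}[H]
\caption{ALS for mode $n$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Tensor $\T{A}$, truncation $R$, projector $\bm{\Pi}$, width $t\le M$
\ENSURE Orthonormal basis $\bm{L}\in\mathbb{R}^{I\times R}$ of the range of $\hat{\bm{P}}_{n}$
\STATE $\bm{\Omega}\leftarrow\bm{I}$ if $t=M$, and otherwise an $M\times t$ matrix of independent $\mathcal{N}(0,1/t)$ entries read from the random string
\STATE $\bm{L}\leftarrow$ orthonormal basis of a Gaussian $I\times R$ matrix
\FOR{$O(\log(I/\delta))$ sweeps}
\STATE $\bm{R}\leftarrow(\bm{A}_{(n)}\bm{\Pi}\bm{\Omega})^{T}\bm{L}$
\STATE $\bm{L}\leftarrow$ orthonormal basis of $(\bm{A}_{(n)}\bm{\Pi}\bm{\Omega})\bm{R}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm5}
Let $0<\delta\le1/2$ and $\Lambda=\log(I/\delta)$. On $\cls$, Algorithm~\ref{alg} reaches accuracy $\delta$ with the following costs.
\begin{enumerate}
\item[(a)] For $t$-HOSVD and $st$-HOSVD in every layout, $sp=O(\min\{RI/\delta^{2},RI^{N-1}\}\Lambda^{2})$.
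\item[(b)] For $st$-HOSVD with order $\pi$ in the lexicographic layout, $sp=O((E_{\pi}+IR+R^{N})\Lambda^{2})$.
\item[(c)] For $t$-HOSVD in every parallel distribution, the total traffic is $O(\sum_{i}(w(\Gamma_{i})+IR)\Lambda^{2})$. For a partition into $P$ equal cubes, each processor has traffic $O((RI^{N-1}/P^{1-1/N}+IR)\Lambda^{2})$.
\end{enumerate}
\end{thm}

The proof can be found in Appendix~\ref{C}. Arithmetic is not counted here, and a dense sketch increases it. Parts (b) and (c) use no sketch, and neither does part (a) when $\delta\le I^{-(N-2)/2}$.

The HOSVD often serves only as an initial guess for \eqref{eq:prob}, and it was observed in \cite{XYL} that a loose tolerance then suffices. On $\cls$, this strategy avoids the explosion entirely.

\begin{thm}\label{thm6}
For $\T{A}\in\cls$, problem \eqref{eq:prob} has a unique solution. In every layout, its $N$ subspaces can be computed with accuracy $\delta\le1/2$ at cost $sp=O((IR+R^{N})\Lambda^{2})$.
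\end{thm}

The method is Algorithm~\ref{alg} with constant accuracy, followed by a simultaneous version of the iteration in \cite{KdL}. Its analysis in Appendix~\ref{D} is a perturbation argument of a familiar kind; see \cite{LRYZ} for related estimates. The point is the contrast with Theorem~\ref{thm1}. For fixed $R$ and $\delta=I^{-(N-2)/2}$, the optimal approximation costs $O(I\log^{2}I)$, while the suboptimal $t$-HOSVD costs $\Omega(I^{N-1})$. Table~\ref{T1} collects the results.

\begin{table}[H]
\centering
\caption{Costs on $\cls$, without logarithmic factors. Lower bounds marked $*$ are for $\delta\le I^{-6N}$.}\label{T1}
\begin{tabular}{l|l|c|c}
\toprule
Task & Setting & Lower bound & Upper bound\\
\midrule
$t$-HOSVD & every layout & $\min\{RI/\delta^{2},RI^{N-1}\}$ & the same\\
$st$-HOSVD & most layouts & $\min\{RI/\delta^{2},RI^{N-1}\}$ & the same\\
$st$-HOSVD & lexicographic & $E_{\pi}$ ($*$) & $E_{\pi}+IR+R^{N}$\\
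$t$-HOSVD & parallel, total & $\sum_{i}w(\Gamma_{i})$ ($*$) & $\sum_{i}w(\Gamma_{i})+PIR$\\
Problem \eqref{eq:prob} & every layout & -- & $IR+R^{N}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{S5}

We have shown that intermediate data explosion is inherent in the accurate computation of the $t$-HOSVD from sequential or distributed data. No storage order and no algorithm removes it, and ALS is optimal up to logarithmic factors and terms of the size of the output. In the sequential model there are two ways around the explosion for tensors in $\cls$. One is to run $st$-HOSVD in the order in which the modes are stored. The other is to stop the HOSVD at constant accuracy and iterate on the approximation problem itself.

Several questions remain. Our bounds are asymptotic, and we have not optimized the constants or their dependence on $N$. Theorems~\ref{thm3} and \ref{thm4} are proved only at high accuracy. Finally, we have no matching algorithm for Theorem~\ref{thm2}, which includes tensors without a spectral gap.

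\appendix
\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}\label{A}

We use three standard facts about random matrices \cite[Chs.~4 and 7]{Ver}.
\begin{enumerate}
\item[(F1)] For an absolute constant $C_{0}\ge1$, a uniformly random $d\times R$ sign matrix with $R\le d$ has norm at most $C_{0}\sqrt d$ with probability at least $0.99$.
\item[(F2)] Let $\bm{z}_{1},\dots,\bm{z}_{\mu}\in\mathbb{R}^{k}$, $k\le\mu$, be independent centered Gaussian vectors with covariances at most $2\bm{I}$. With probability at least $1-1/(100N)$, the matrix $\mu^{-1}\sum_{f}\bm{z}_{f}\bm{z}_{f}^{T}$ is within $O(\sqrt{k/\mu})$ of its mean in spectral norm. This is Bernstein's inequality on a $1/4$-net, and the covariances need not be equal.
\item[(F3)] A centered Gaussian $I\times M$ matrix whose entries have joint covariance at most $2\bm{I}$ has expected norm at most $\sqrt2(\sqrt I+\sqrt M)$. To reduce to independent entries, add an independent Gaussian matrix and use Jensen's inequality.
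\end{enumerate}

\begin{lem}\label{lem2}
Let $\bm{Q}$ be an orthogonal projector of rank $R$, and let $\bm{\Delta}$ be symmetric with $\|\bm{\Delta}\|\le1/4$. The dominant projector $\bm{P}$ of $\bm{Q}+\bm{\Delta}$ satisfies
\[
\|\bm{P}-\bm{Q}\|\le4\|\bm{\Delta}\|,\qquad\|\bm{Q}^{\perp}(\bm{P}-\bm{\Delta})\bm{Q}\|\le8\|\bm{\Delta}\|^{2}.
\]
\end{lem}
\noindent{\bf\emph{Proof.}}
Integrate the Neumann series of the resolvent over $|z-1|=1/2$. The term of order $k$ has norm at most $(2\|\bm{\Delta}\|)^{k}$. The terms of orders zero and one are $\bm{Q}$ and $\bm{Q}^{\perp}\bm{\Delta}\bm{Q}+\bm{Q}\bm{\Delta}\bm{Q}^{\perp}$. \qed

\paragraph{The cut.}
Let $\Gamma$ consist of the first $\lfloor I^{N}/2\rfloor$ positions of the layout. By Proposition~\ref{prop2}, some mode $n$ has $\alpha_{n}(\Gamma)\ge\alpha:=1/(3N)$. We will use only the output $\hat{\bm{P}}=\hat{\bm{P}}_{n}$ for this mode. It is determined by a transcript of $c\le3sp$ bits.

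Fix a mode $h\ne n$ and an integer $d\in[R,I-R]$. For a mode-$n$ fiber $f$, let $\chi_{f}(k,j)$ be $1$ if its positions $k$ and $j$ have different owners, and $0$ otherwise. For $V\subset[I]$ of size $R$, let $F$ be the set of mode-$n$ fibers whose $h$th index is not in $V$. Then $\mu=|F|\ge3M/4$. For disjoint $J,K\subset[I]$ of sizes $R$ and $d$, put
\[
C_{kj}=\frac1\mu\sum_{f\in F}\chi_{f}(k,j)\in[0,1],\qquad k\in K,\ j\in J.
\]
If $V$ and $(J,K)$ are chosen uniformly and independently, the average of the $C_{kj}$ has expectation $\alpha_{n}I/(I-1)$. We fix a choice for which this average is at least $\alpha$.

\paragraph{The hard distribution.}
Let $0<\rho\le1/2$, and draw $\bm{\Xi}\in\{\pm1\}^{K\times J}$ uniformly. Call $\bm{\Xi}$ \emph{good} if $\|\bm{\Xi}\|\le C_{0}\sqrt d$. Put $\bm{H}=\rho\bm{\Xi}/(C_{0}\sqrt d)$ if $\bm{\Xi}$ is good, and $\bm{H}=\bm{0}$ otherwise. For a $K\times J$ matrix such as $\bm{H}$, let $\bar{\bm{H}}$ be the symmetric matrix on $J\cup K$ with off-diagonal blocks $\bm{H},\bm{H}^{T}$ and zero diagonal blocks.

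Let $\bm{D}_{f}$ be the coordinate projector onto Alice's positions of $f$ within $J\cup K$, and set
\[
\bm{\Sigma}_{f}=\bm{D}_{f}\bar{\bm{H}}\bm{D}_{f}^{\perp}+\bm{D}_{f}^{\perp}\bar{\bm{H}}\bm{D}_{f},\qquad\|\bm{\Sigma}_{f}\|\le\rho .
\]
Given $\bm{\Xi}$, draw independent vectors $\bm{z}_{f}\sim\mathcal{N}(\bm{0},\bm{I}+\bm{\Sigma}_{f})$ on $J\cup K$, one for each $f\in F$. Let $\T{Z}$ be the tensor with these fibers and zeros elsewhere. Alice's random entries form a standard Gaussian vector, and so do Bob's. Their cross-covariance has norm at most $\rho$.

The matrix $\bm{W}=\mu^{-1}\sum_{f}\bm{z}_{f}\bm{z}_{f}^{T}$ has conditional mean $\bm{I}+\bar{\bm{B}}$, where $B_{kj}=C_{kj}H_{kj}$. By (F2), for each $\bm{\Xi}$ we have with probability at least $0.99$
\begin{equation}\label{eq:conc}
\|\bm{W}-\bm{I}-\bar{\bm{B}}\|\le\xi,\qquad\xi=O(\sqrt{d/M}).
\end{equation}
Since $\bar{\bm{B}}$ is the average of the $\bm{\Sigma}_{f}$, we have $\|\bm{B}\|\le\rho$. Put $\beta=\alpha/C_{0}$. For good $\bm{\Xi}$, the Cauchy--Schwarz inequality gives
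\begin{equation}\label{eq:B}
\|\bm{B}\|_{F}\ge\beta\rho\sqrt R,\qquad\|\bm{B}\|_{*}\ge\|\bm{B}\|_{F}^{2}/\|\bm{B}\|\ge\beta^{2}\rho R .
\end{equation}

\begin{lem}\label{lem3}
If a $K\times J$ matrix $\bm{Y}$ is determined by the transcript of a $c$-bit protocol on $\T{Z}$, and always satisfies $\|\bm{Y}\|_{F}\le y$, then
\[
\Ex\langle\bm{Y},\bm{B}\rangle\le y\rho^{2}\sqrt{2c/d}.
\]
\end{lem}
\noindent{\bf\emph{Proof.}}
Fix $\bm{\Xi}$, and let $\bm{\Psi}=\Ex\,\bm{x}\bm{y}^{T}$ be the cross-covariance of the two inputs. Start instead from a pair $(\bm{x},\bm{y}')$ as in Lemma~\ref{lem1}. With an independent standard Gaussian vector $\bm{g}$ taken from additional shared randomness, Bob can form
\[
\bm{y}=\rho^{-1}\bm{\Psi}^{T}\bm{y}'+(\bm{I}-\rho^{-2}\bm{\Psi}^{T}\bm{\Psi})^{1/2}\bm{g}.
\]
This has the required joint law with $\bm{x}$. If $\bm{x}$ and $\bm{y}'$ are independent, it gives independent standard inputs. By Lemma~\ref{lem1} and data processing, the law of the transcript given $\bm{\Xi}$ has relative entropy at most $\rho^{2}c$ with respect to its law under independent inputs. The latter law does not depend on $\bm{\Xi}$. So the mutual information of $\bm{\Xi}$ and the transcript is at most $\rho^{2}c$.

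We conclude as in \cite{RZ}. For a fixed $\bm{Y}$, the variable $\langle\bm{Y},\bm{B}\rangle$ is a sum of independent signs, with squared coefficients adding up to at most $v=y^{2}\rho^{2}/d$, times the indicator that $\bm{\Xi}$ is good. That event is invariant under $\bm{\Xi}\mapsto-\bm{\Xi}$. Hence
\[
\Ex\,e^{\lambda\langle\bm{Y},\bm{B}\rangle}=\Ex\cosh(\lambda\langle\bm{Y},\bm{B}\rangle)\le e^{\lambda^{2}v/2}.
\]
For the actual $\bm{Y}$, the Donsker--Varadhan inequality now gives $\lambda\Ex\langle\bm{Y},\bm{B}\rangle\le\rho^{2}c+\lambda^{2}v/2$. Optimizing over $\lambda>0$ proves the claim. \qed

\paragraph{Proof of Theorem \ref{thm1}.}
Take $d=I-R$, so that $J\cup K=[I]$. Let $\T{S}=\sum_{r=1}^{R}\bm{l}_{r}^{(1)}\circ\cdots\circ\bm{l}_{r}^{(N)}$, where the vectors of each mode are distinct coordinate vectors. We use those indexed by $J$ in mode $n$ and those indexed by $V$ in mode $h$. The input is
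\[
\T{A}=\T{S}+\varepsilon\T{Z}/\sqrt\mu,\qquad\varepsilon=\gamma/(400N).
\]
By (F3), $\Ex\|\bm{Z}_{(k)}\|\le4\sqrt\mu$ for every mode $k$. By Markov's inequality, $\T{A}\in\cls$ with probability at least $0.99$ for each $\bm{\Xi}$.

The tensors $\T{S}$ and $\T{Z}$ occupy different mode-$n$ fibers, so
\[
\bm{A}_{(n)}\bm{A}_{(n)}^{T}-\varepsilon^{2}\bm{I}=\bm{Q}_{n}+\varepsilon^{2}(\bm{W}-\bm{I}).
\]
Choose $\rho=40(\delta/\varepsilon^{2}+\xi)/\beta$. For $\delta_{0}$ small and $I$ large, $\rho\le\beta/1280$. Given a good $\bm{\Xi}$, with probability at least $2/3-0.02>0.64$ the algorithm is accurate and \eqref{eq:conc} holds. In that case Lemma~\ref{lem2} gives
\[
\|\varepsilon^{-2}\hat{\bm{P}}[K,J]-\bm{B}\|\le\delta/\varepsilon^{2}+\xi+8\varepsilon^{2}(\rho+\xi)^{2}\le\beta\rho/20 .
\]
This matrix has $R$ columns, so by \eqref{eq:B} its Frobenius norm is at most $\|\bm{B}\|_{F}/20$.

Let $\bm{Y}$ be $\hat{\bm{P}}[K,J]$ divided by its Frobenius norm, or zero if it vanishes. Then $\langle\bm{Y},\bm{B}\rangle\ge0.9\|\bm{B}\|_{F}$ on the event above, and $\langle\bm{Y},\bm{B}\rangle\ge-\|\bm{B}\|_{F}$ always. The conditional expectation is therefore at least $0.2\|\bm{B}\|_{F}$. If $\bm{\Xi}$ is not good, then $\bm{B}=\bm{0}$. By (F1), \eqref{eq:B} and Lemma~\ref{lem3},
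\[
\beta\rho\sqrt R/6\le\Ex\langle\bm{Y},\bm{B}\rangle\le\rho^{2}\sqrt{2c/d}.
\]
Thus $c\ge\beta^{2}Rd/(72\rho^{2})=\Omega(RI/(\delta^{2}+I/M))$, which is \eqref{eq:main}.

Finally, let the layout be uniformly random. Two distinct positions have different owners with probability at least $1/2$, so $\Ex\,\alpha_{n}\ge1/2-1/(2I)$. Since $\alpha_{n}\le1/2$ always, Markov's inequality shows that $\alpha_{n}<1/4$ has probability at most $2/I$. Outside a fraction $2N/I$ of the layouts, the argument above therefore applies to every mode $n$. The first projector of $st$-HOSVD is the $t$-HOSVD projector of mode $\pi_{1}$, which proves the last claim. \qed

\paragraph{Proof of Theorem \ref{thm2}.}
Take $d=R$, $\T{A}=\T{Z}/\sqrt\mu$ and $\rho=100(\eta+\xi)/\beta^{2}$. Then $\rho\le1/2$ for $\eta_{0}$ small and $I$ large. The mode-$n$ Gram matrix is $\bm{W}$, padded with zeros. Suppose that $\bm{\Xi}$ is good and that \eqref{eq:conc} and \eqref{eq:eta} hold. Both residuals in \eqref{eq:eta} are at most $\|\T{A}\|_{F}$, and $\|\T{A}\|_{F}^{2}=\tr\bm{W}\le4R$. Hence
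\[
\tr(\hat{\bm{P}}\bm{W})\ge\tr(\bm{P}_{n}\bm{W})-8\eta R .
\]
The $R$ leading eigenvalues of $\bm{I}+\bar{\bm{B}}$ are $1+\sigma_{r}(\bm{B})$, so $\tr(\bm{P}_{n}\bm{W})\ge R+\|\bm{B}\|_{*}-\xi R$. With $\bm{Y}=2\hat{\bm{P}}[K,J]$, we also have $\tr(\hat{\bm{P}}\bm{W})\le R+\langle\bm{Y},\bm{B}\rangle+\xi R$. By \eqref{eq:B},
\[
\langle\bm{Y},\bm{B}\rangle\ge\|\bm{B}\|_{*}-8(\eta+\xi)R\ge0.9\|\bm{B}\|_{*}.
\]
The matrix $\bm{Y}$ is a block of the orthogonal matrix $2\hat{\bm{P}}-\bm{I}$. So in all cases $\|\bm{Y}\|_{F}\le\sqrt R$ and $\langle\bm{Y},\bm{B}\rangle\ge-\|\bm{B}\|_{*}$. Taking expectations as before, Lemma~\ref{lem3} gives $\beta^{2}\rho R/6\le\rho^{2}\sqrt{2c}$. Therefore $c=\Omega(R^{2}/(\eta^{2}+R/M))$. \qed

\section{Proofs of Theorems \ref{thm3} and \ref{thm4}}\label{B}

Let $\delta\le I^{-6N}$, and fix a prime $\ell\in[\delta^{-1/8},2\delta^{-1/8}]$. Note that $\ell\ge I^{2}$. We identify $\mathbb{F}_{\ell}$ with $\{0,\dots,\ell-1\}$. The first lemma is the classical bound for the inner product \cite{CG}.

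\begin{lem}\label{lem4}
Let Alice and Bob hold $\bm{x},\bm{y}\in\mathbb{F}_{\ell}^{k}$, $k\ge1$. If one of them returns $\bm{x}^{T}\bm{y}$ with probability at least $2/3$ after $c$ bits have been exchanged, then $c=\Omega(k\log(1/\delta))$.
\end{lem}
\noindent{\bf\emph{Proof.}}
Fix the random string so that the output $o$ is correct on at least $2/3$ of all pairs. With $\omega=e^{2\pi\mathrm{i}/\ell}$, the sum $\sum_{\bm{x},\bm{y}}\omega^{\bm{x}^{T}\bm{y}-o}$ has real part at least $\ell^{2k}/3$. Each of the at most $2^{c}$ transcripts contributes $\sum a(\bm{x})b(\bm{y})\omega^{\bm{x}^{T}\bm{y}}$ for some functions with $|a|,|b|\le1$. The Fourier matrix has norm $\ell^{k/2}$, so this contribution has modulus at most $\ell^{3k/2}$. Hence $2^{c}\ge\ell^{k/2}/3$. \qed

\medskip
Next let $\bm{L}_{1},\dots,\bm{L}_{N}\in\mathbb{R}^{I\times R}$ have orthonormal columns $\bm{l}_{r}^{(k)}$, and put $\T{S}=\sum_{r}\bm{l}_{r}^{(1)}\circ\cdots\circ\bm{l}_{r}^{(N)}$. Then $\bm{S}_{(k)}\bm{S}_{(k)}^{T}=\bm{Q}_{k}=\bm{L}_{k}\bm{L}_{k}^{T}$.

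\begin{lem}\label{lem5}
Let $D$ be the set of modes processed before mode $n$, with $D=\emptyset$ for $t$-HOSVD, and let $h\notin D\cup\{n\}$. Suppose that the columns of $\bm{L}_{h}$ are the coordinate vectors indexed by $V$. There is $\varepsilon=\varepsilon(N,I,\ell)>0$ with the following property.

Let $\T{Z}$ have entries of modulus at most $\ell\sqrt I$ that vanish when the $h$th index is in $V$, and let $\tilde{\T{Z}}$ be $\T{Z}$ multiplied by $\bm{L}_{k}^{T}$ in each mode $k\in D$. Then $\T{A}=\T{S}+\varepsilon\T{Z}$ is in $\cls$, and $\|\hat{\bm{P}}_{n}-\bm{P}_{n}\|\le\delta$ implies
\[
\|\bm{Q}_{n}^{\perp}(\varepsilon^{-2}\hat{\bm{P}}_{n}-\tilde{\bm{Z}}_{(n)}\tilde{\bm{Z}}_{(n)}^{T})\bm{Q}_{n}\|<1/2 .
\]
\end{lem}
\noindent{\bf\emph{Proof.}}
Put $U=\ell^{2}I^{N+1}\ge\|\T{Z}\|_{F}^{2}$, $\varepsilon^{2}=1/(CU^{2})$ and $\zeta=\varepsilon^{2}U$, where $C=C(N)$ is large. Then $\|\varepsilon\T{Z}\|_{F}^{2}\le\zeta\le\gamma^{2}$, so $\T{A}\in\cls$.

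Consider a mode $k\in D\cup\{n\}$. Its projector $\bm{\Pi}$ acts as the identity in mode $h$, so the cross terms in \eqref{eq:gram} vanish. With $\bm{\Pi}_{0}$ as in Proposition~\ref{prop1},
\[
\bm{G}=\bm{Q}_{k}+\bm{S}_{(k)}(\bm{\Pi}-\bm{\Pi}_{0})\bm{S}_{(k)}^{T}+\varepsilon^{2}\bm{Z}_{(k)}\bm{\Pi}\bm{Z}_{(k)}^{T}.
\]
By induction and Lemma~\ref{lem2}, the norms of $\bm{\Pi}-\bm{\Pi}_{0}$, $\bm{G}-\bm{Q}_{k}$ and $\bm{P}_{k}-\bm{Q}_{k}$ are all $O(\zeta)$.

Now take $k=n$. The middle term is annihilated by $\bm{Q}_{n}^{\perp}$. Replacing $\bm{\Pi}$ by $\bm{\Pi}_{0}$ in the last term changes it by $O(\zeta^{2})$ and turns it into $\varepsilon^{2}\tilde{\bm{Z}}_{(n)}\tilde{\bm{Z}}_{(n)}^{T}$. By Lemma~\ref{lem2}, the norm to be bounded is at most
\[
\varepsilon^{-2}(\delta+O(\zeta^{2}))=CU^{2}\delta+O(1/C).
\]
Since $U^{2}\delta\le16I^{2N+2}\delta^{1/2}\le16/I$, this is less than $1/2$ if first $C$ and then $I$ is large. \qed

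\paragraph{Proof of Theorem \ref{thm3}.}
Fix $j<N$, and let $n=\pi_{j}$, $D=\{\pi_{1},\dots,\pi_{j-1}\}$, $q=\max\{\pi_{1},\dots,\pi_{j}\}$ and $h=\pi_{N}$. Take $\bm{l}_{r}^{(k)}=\bm{e}_{r}$ in every mode, except that $\bm{l}_{r}^{(q)}=(\bm{e}_{r}+\bm{e}_{R+r})/\sqrt2$ if $q\ne n$. The positions with $i_{q+1}=\dots=i_{N}=I$ form a contiguous slab of the tape. Cut the tape inside this slab, between $i_{q}=R$ and $i_{q}=R+1$.

Let $f$ range over the tuples $(i_{k})_{k\le q,\,k\ne n}$ with $i_{k}\le R$ for $k\in D$ and $i_{k}>R$ otherwise. Give Alice vectors $\bm{x}_{f}\in\mathbb{F}_{\ell}^{R}$ and Bob vectors $\bm{y}_{f}\in\mathbb{F}_{\ell}^{R}$. They define $\T{Z}$ inside the slab as follows, leaving all other entries zero.
\begin{itemize}
\item If $q=n$, Alice writes $\bm{x}_{f}$ in positions $1,\dots,R$ of fiber $f$, and Bob writes $\bm{y}_{f}$ in positions $R+1,\dots,2R$.
\item If $q\ne n$, they do the same with $\sqrt2\bm{x}_{f}$ and $\sqrt2\bm{y}_{f}$, except that Bob uses the fiber with $i_{q}$ replaced by $R+i_{q}$.
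\end{itemize}
In both cases each party writes only on its own side of the cut, and fiber $f$ of $\tilde{\T{Z}}$ equals $(\bm{x}_{f},\bm{y}_{f},\bm{0})$. By Lemma~\ref{lem5} with $V=[R]$, rounding a block of $\varepsilon^{-2}\hat{\bm{P}}_{n}$ gives the integer matrix $\sum_{f}\bm{y}_{f}\bm{x}_{f}^{T}$. Its trace is an inner product of length $R^{j}(I-R)^{q-j}=\Omega(R^{j}I^{q-j})$. Apply Lemma~\ref{lem4} and maximize over $j$. \qed

\paragraph{Proof of Theorem \ref{thm4}.}
Assume $w(\Gamma)>0$, and write $k_{f}=\min\{R,a_{f},I-a_{f}\}$. Choose a mode $n$ that contributes at least $w(\Gamma)/N$, and a mode $h\ne n$. By averaging, there is $V\subset[I]$ of size $R$ such that the set $F$ of mode-$n$ fibers with $h$th index outside $V$ satisfies $\sum_{f\in F}k_{f}\ge3w(\Gamma)/(4N)$.

In each $f\in F$, mark $k_{f}$ positions of Alice and $k_{f}$ positions of Bob. Color the indices in $[I]$ independently and uniformly with $2R$ colors. Let $X_{f}$ be the set of $r\in[R]$ such that color $r$ occurs on Alice's marked positions. Let $Y_{f}$ be the set of $r\in[R]$ such that color $R+r$ occurs on Bob's. The sizes $|X_{f}|$ and $|Y_{f}|$ are independent and at most $k_{f}$. Each has expectation at least $R(1-e^{-k_{f}/(2R)})\ge k_{f}/3$. For $k_{f}>0$ we have $\min\{|X_{f}|,|Y_{f}|\}\ge|X_{f}||Y_{f}|/k_{f}$, so some coloring gives
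\[
k:=\sum_{f\in F}\min\{|X_{f}|,|Y_{f}|\}\ge w(\Gamma)/(12N).
\]
Fix this coloring, and shrink the larger of $X_{f},Y_{f}$ until their sizes agree.

Let $\bm{v}_{r}$ be the normalized indicator vector of color class $r$. If some classes are empty, complete the family to orthonormal vectors $\bm{v}_{1},\dots,\bm{v}_{2R}$. Take $\bm{L}_{n}=[\bm{v}_{1},\dots,\bm{v}_{R}]$, take $\bm{L}_{h}$ as in Lemma~\ref{lem5}, and choose the other factors arbitrarily.

Give Alice vectors $\bm{x}_{f}\in\mathbb{F}_{\ell}^{R}$ supported on $X_{f}$, and Bob vectors $\bm{y}_{f}$ supported on $Y_{f}$. For each $r\in X_{f}$, Alice picks one of her marked positions of color $r$ in $f$. There she writes $x_{f}(r)$ times the square root of the size of the color class. Bob does the same with $y_{f}(r)$ and color $R+r$. All other entries of $\T{Z}$ are zero. For nonempty classes, the fibers then satisfy $\bm{v}_{r}^{T}\bm{z}_{f}=x_{f}(r)$ and $\bm{v}_{R+r}^{T}\bm{z}_{f}=y_{f}(r)$. The entries of $\sum_{f}\bm{y}_{f}\bm{x}_{f}^{T}$ that involve an empty class are zero. By Lemma~\ref{lem5}, the party that returns $\hat{\bm{P}}_{n}$ recovers all the others by rounding.

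Since $\ell\ge2R$, there is an $R\times R$ Cauchy matrix $\bm{T}$ over $\mathbb{F}_{\ell}$, and all its square submatrices are nonsingular. The recovered matrix determines $\sum_{f}\bm{y}_{f}^{T}\bm{T}\bm{x}_{f}$ modulo $\ell$. After Alice's invertible changes of variables by $\bm{T}[Y_{f},X_{f}]$, this is the inner product on $\mathbb{F}_{\ell}^{k}$. Lemma~\ref{lem4} proves the two-party bound. Parts (a) and (b) follow from Proposition~\ref{prop2}, applied to $\Gamma_{i}$ and to the first half of the layout, respectively. \qed

\section{Proof of Theorem \ref{thm5}}\label{C}

\paragraph{Accuracy.}
Let $\delta'$ be a sufficiently small constant multiple of $\delta$. Take either $t=M$, or $t=\lceil CI/\delta'^{2}\rceil<M$ with $C=C(N)$ large. One sweep multiplies $\bm{L}$ by
\[
\tilde{\bm{G}}=\bm{A}_{(n)}\bm{\Pi}\bm{\Omega}\bm{\Omega}^{T}\bm{\Pi}\bm{A}_{(n)}^{T}.
\]
The row space of $\bm{A}_{(n)}\bm{\Pi}$ has dimension at most $I$. By (F2), the sketch changes the Gram matrix by at most $\delta'$, except with probability $1/(100N)$. Suppose inductively that the earlier projectors have errors $O(\delta')$. Then $\tilde{\bm{G}}$ is within $O(\delta')$ of the exact matrix \eqref{eq:gram}. By Proposition~\ref{prop1}, $\lambda_{R}(\tilde{\bm{G}})\ge1/2$ and $\lambda_{R+1}(\tilde{\bm{G}})\le1/8$. By the Davis--Kahan theorem, its dominant projector is within $O(\delta')$ of $\bm{P}_{n}$.

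Except with probability $o(1)$, all entries of $\bm{\Omega}$ have modulus at most $I$. Then all partial sums are bounded by $I^{O(1)}$. With fixed-point words of $O(\Lambda)$ bits, a sweep thus produces $\tilde{\bm{G}}\bm{L}+\bm{F}$ with $\|\bm{F}\|\le\xi:=\delta'/I^{2}$. We store this rounded matrix, which determines the next $\bm{L}$.

As in \cite{HP}, let $\theta$ be the tangent of the largest angle between the range of $\bm{L}$ and the dominant eigenspace of $\tilde{\bm{G}}$. Let $\bm{U}$ be an orthonormal basis of that eigenspace. Multiplying $\tilde{\bm{G}}\bm{L}+\bm{F}$ on the right by $(\bm{U}^{T}\bm{L})^{-1}$, whose norm is at most $1+\theta$, shows that the next tangent satisfies
\[
\theta^{+}\le\frac{\theta/8+\xi(1+\theta)}{1/2-\xi(1+\theta)}\le\frac34\theta+4\xi,
\]
provided that $\xi(1+\theta)\le1/4$.

For the Gaussian start, $\theta$ is at most the norm of a Gaussian $(I-R)\times R$ matrix times the norm of the inverse of a Gaussian $R\times R$ matrix. Except with probability $1/(100N)$, these norms are $O(\sqrt I)$ and $O(\sqrt R)$ \cite{Ed}. So $O(\Lambda)$ sweeps give $\theta\le\delta'$. This completes the induction over the modes, and the total failure probability is less than $1/3$.

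\paragraph{Part (a).}
Take $t=\min\{M,\lceil CI/\delta'^{2}\rceil\}$. The two products in a sweep are linear in the entries of $\T{A}$, so each can be accumulated in one pass in any layout. The state has $O((t+I)R)$ words, and $p=O(\Lambda)$.

\paragraph{Part (b).}
Use no sketch. At step $j$, let $q=\max\{\pi_{1},\dots,\pi_{j}\}$. Fixing $i_{q+1},\dots,i_{N}$ divides the tape into contiguous slabs. Since $\bm{\Pi}$ acts as the identity in these modes, $\bm{G}\bm{L}$ is a sum over the slabs.

On a forward scan of a slab, accumulate its contraction with the $j-1$ computed factors and with $\bm{L}$. This array has $R^{j}I^{q-j}$ entries. On the backward scan, use it to add the contribution of the slab to $\bm{G}\bm{L}$. Then discard the array and move to the next slab. Each sweep visits each cell $O(1)$ times, and the state has $O(E_{\pi}+IR+R^{N})$ words.

\paragraph{Part (c).}
Use no sketch, and let every processor hold $\bm{L}$. Assign each fiber to a processor with a largest share of it. Any other processor holds $a\le I/2$ entries of this fiber. If $a\le R$, it sends them to the assigned processor, which takes over their contribution. If $a>R$, it sends its $R$ partial sums and receives the completed row of $\bm{R}$. In both cases $O(\min\{R,a,I-a\})$ words are exchanged. The $I\times R$ partial products are then summed along a chain of all processors and passed back, at $O(IR)$ words per processor. This gives the bound on the total traffic.

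For equal cubes, sum each row of $\bm{R}$ along the chain of processors that share its fiber, and pass the result back. Each processor handles $O(R)$ words for each of its $I^{N-1}/P^{1-1/N}$ fibers per mode and sweep. \qed

\section{Proof of Theorem \ref{thm6}}\label{D}

\paragraph{The iteration.}
Let $[\bm{L}_{n},\bm{L}_{n}']$ be an orthogonal matrix with $\bm{L}_{n}\bm{L}_{n}^{T}=\bm{Q}_{n}$. Consider tuples $\bm{T}=(\bm{T}_{1},\dots,\bm{T}_{N})$ in the ball $\max_{n}\|\bm{T}_{n}\|\le\tau:=1/(20N)$. In this appendix, $\bm{P}_{n}$ is the projector onto the range of $\bm{L}_{n}+\bm{L}_{n}'\bm{T}_{n}$, and
\[
\bm{G}_{n}=\bm{A}_{(n)}\Big(\bigotimes_{k\ne n}\bm{P}_{k}\Big)\bm{A}_{(n)}^{T}.
\]
Both are $O(1)$-Lipschitz functions of $\bm{T}$ in the spectral norm. One sweep multiplies the $n$th subspace by $\bm{G}_{n}$, for all $n$ at once. In terms of the blocks of $\bm{G}_{n}$ in the basis $[\bm{L}_{n},\bm{L}_{n}']$, it is the map
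\[
\bm{T}_{n}\ \mapsto\ (\bm{G}_{21}+\bm{G}_{22}\bm{T}_{n})(\bm{G}_{11}+\bm{G}_{12}\bm{T}_{n})^{-1}.
\]

We have $\lambda_{\min}(\bm{G}_{11})\ge(1-2N\tau-\gamma)^{2}\ge0.7$. Since $(\bm{L}_{n}')^{T}\bm{A}_{(n)}=(\bm{L}_{n}')^{T}\bm{E}_{(n)}$, the other three blocks have norms and Lipschitz constants $O(\gamma)$. So the values and the Lipschitz constant of the map are $O(\gamma)$. For small $\gamma$, it is a contraction with factor $1/2$ into the ball of radius $\tau/2$, and its fixed point has norm $O(\gamma)$.

\paragraph{Optimality of the fixed point.}
At the fixed point, $\bm{P}_{n}^{\perp}\bm{G}_{n}\bm{P}_{n}=\bm{0}$. Put
\[
\T{X}=\T{A}\times_{1}\bm{P}_{1}\cdots\times_{N}\bm{P}_{N},\qquad
\T{F}^{n}=\T{A}\times_{1}\bm{P}_{1}\cdots\times_{n-1}\bm{P}_{n-1}\times_{n}\bm{P}_{n}^{\perp},
\]
so that $\T{A}-\T{X}=\sum_{n}\T{F}^{n}$. Then
\[
\bm{X}_{(n)}^{T}\bm{F}^{n}_{(n)}=\bm{0},\qquad\bm{F}^{n}_{(n)}\bm{X}_{(n)}^{T}=\bm{P}_{n}^{\perp}\bm{G}_{n}\bm{P}_{n}=\bm{0}.
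\]
Moreover, $\|\bm{F}^{n}_{(n)}\|=O(\gamma)$ and $\sigma_{R}(\bm{X}_{(n)})\ge1-O(\gamma)$. By the Eckart--Young theorem, for small $\gamma$ the matrix $\bm{X}_{(n)}$ is the unique best rank-$R$ approximation of $\bm{X}_{(n)}+N\bm{F}^{n}_{(n)}$. Every $\T{B}\ne\T{X}$ that is feasible for \eqref{eq:prob} therefore satisfies
\[
2N\langle\T{F}^{n},\T{B}-\T{X}\rangle<\|\T{B}-\T{X}\|_{F}^{2}.
\]
Averaging over $n$ gives $2\langle\T{A}-\T{X},\T{B}-\T{X}\rangle<\|\T{B}-\T{X}\|_{F}^{2}$, that is, $\|\T{A}-\T{X}\|_{F}<\|\T{A}-\T{B}\|_{F}$.

\paragraph{Cost.}
By Proposition~\ref{prop1} and Theorem~\ref{thm5}(a), the $t$-HOSVD with accuracy $\tau/4$ provides a starting point in the ball, using $O(IR)$ words and $O(\log I)$ passes. Given orthonormal bases $\bm{U}_{n}$ of the current subspaces, one pass accumulates the core $\T{C}=\T{A}\times_{1}\bm{U}_{1}^{T}\cdots\times_{N}\bm{U}_{N}^{T}$. A second pass accumulates all the products
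\[
\bm{G}_{n}\bm{U}_{n}=\bm{A}_{(n)}\Big(\bigotimes_{k\ne n}\bm{U}_{k}\Big)\bm{C}_{(n)}^{T}.
\]
This needs $O(IR+R^{N})$ words in any layout. With words of $O(\Lambda)$ bits, rounding perturbs each step of the contraction by at most $\min\{\delta,\tau\}/C$, for any prescribed constant $C$. Hence $O(\Lambda)$ sweeps give accuracy $\delta$. \qed

\end{document}
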